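\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wh}{\hat{\bm w}}
\newcommand{\ws}{\bm w^*}
\newcommand{\df}{\operatorname{def}}
\newcommand{\pp}{\mathsf{p}}

\title{The Communication Cost of Non-Probabilistic\\
Approximation Guarantees for Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties holding different features of the same $n$ instances often have only
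an approximate solution of their joint empirical risk minimization (ERM) problem.
The secure approximation guarantee (SAG) method of Takada {\it et al.} turns such
a solution into intervals that certainly contain the true coefficients. These
intervals can be longer than the actual error by a factor of about $1/\lambda$,
where $\lambda$ is the regularization parameter. In this paper, we determine how
far this factor can be reduced. For logistic regression and other smooth losses,
a factor $\Gamma\in[1,c/\lambda]$ requires $\Omega(n/\sqrt{\lambda\Gamma})$ bits
of communication in every deterministic protocol, and this is attained up to
logarithmic factors. The lower bound assumes nothing about the messages or the
local computations. It holds with a number of features that is polynomial in
$1/\lambda$ and independent of $n$. The cost is entirely due to certainty: for
fixed $\lambda$ and a fixed number of features, a probabilistic guarantee needs
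only $O(\log n)$ bits.
\end{abstract}

\section{Introduction}

A predictive model is often built from data that no single institution holds.
For example, one party may have the genomic features of a group of patients, and
another may have their clinical features. Because joint computation is expensive,
the parties usually settle for an approximate solution $\wh$ of their empirical
risk minimization (ERM) problem. Before acting on $\wh$, they would like to know
how far it is from the true solution $\ws$.

Takada {\it et al.} \cite{takada} proposed the \emph{secure approximation
guarantee (SAG)} method for this purpose. Starting from any $\wh$, it computes a
ball containing $\ws$, and hence an interval for each coefficient or prediction.
In contrast to the earlier bound of Nardi {\it et al.} \cite{nardi}, the
guarantee is non-probabilistic. The interval can, however, be pessimistic. Even
with exact surrogate losses, its length can be about $\|\wh-\ws\|/\lambda$, where
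$\lambda$ is the regularization parameter. When $\lambda$ is small, an accurate
solution may therefore receive a useless guarantee.

Our goal is to find out whether any other method can avoid this loss. We call
the worst-case ratio of the interval length to the actual error the
\emph{effectivity} of a method, a term borrowed from a posteriori error analysis.
We show that the number of bits needed for effectivity $\Gamma$ is
$n/\sqrt{\lambda\Gamma}$, up to logarithmic factors. Thus the factor $1/\lambda$
of the SAG method is nearly optimal among methods that exchange a few numbers per
instance. At the other end of the range, checking a given solution with constant
effectivity costs about as much as solving the problem from scratch.
Table~\ref{tab:summary} summarizes the results.

The lower bound rests on two technical contributions. The first is an adversary
that hides a long chain in the difference of the two parties' matrices, and adds
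one link for every $\Theta(n)$ bits sent by an arbitrary protocol. The second is
a training set whose solution depends strongly on how this chain ends. The number
of features $d$ in this training set does not grow with $n$. The bound thus
exceeds every function of $d$ and $\lambda$ as $n$ grows, and it holds even when
the output is a single bit.

We note that privacy plays no role in the lower bound. It applies to every
cryptographic protocol that is always correct, and also to protocols that
disclose the data freely. Our upper bounds are stated in the latter setting,
since their purpose is to show that the lower bound is sharp.

\begin{table}[t]
\caption{Bits needed for an interval of length at most $\Gamma\|\wh-\ws\|+1/2$.
Here $1\le\Gamma\le c/\lambda$, $\|\wh\|\le1/\lambda$, each party has at least
$C\lambda^{-7}$ features, and $n$ is large in terms of $d$ and $\lambda$.}
\label{tab:summary}
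\begin{center}
\begin{tabular}{ll|ll}\hline
interval is correct & interval is short & bits & \\\hline\hline
always & always & $\Omega(n/\sqrt{\lambda\Gamma})$ & Corollary~\ref{co:main}\\
always & always & $O(n\log^2(1/\lambda)/\sqrt{\lambda\Gamma})$ & Theorem~\ref{th:upper}\\
always & with probability $0.99$ & $O(n\log(1/\lambda))$ & Theorem~\ref{th:random}\\
with probability $0.99$ & always & $\mathrm{poly}(d,1/\lambda)\log n$ & Theorem~\ref{th:random}\\\hline
\end{tabular}
\end{center}
\end{table}

\paragraph{Notations}
We write $[k]:=\{1,\ldots,k\}$, and $\bm e_j$ is the $j$-th unit vector. The
symbol $\|\cdot\|$ means the Euclidean norm of a vector or the operator norm of a
matrix, and $\|\cdot\|_F$ is the Frobenius norm. The \emph{density} of a subset
of a finite set is its probability under the uniform distribution. Entropy $H$ is
measured in bits. The letters $c$ and $C$ denote positive constants that depend
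only on the loss function and may change from line to line.

\section{Preliminaries}
\subsection{Problem statement}

\paragraph{Empirical risk minimization (ERM)}
For a training set $\{(\bm x_i,y_i)\}_{i\in[n]}$ with $\bm x_i\in\RR^d$, and for
$\lambda\in(0,1]$, let $\ws$ be the minimizer of
\begin{align*}
F(\bm w):=\frac{\lambda}{2}\|\bm w\|^2+\frac1n\sum_{i\in[n]}\ell(y_i,\bm x_i^\top\bm w).
\end{align*}
We assume that each $\ell(y,\cdot)$ is twice continuously differentiable with
$|\ell'|\le1$ and $0\le\ell''\le1$. We also assume that there is a label $y_0$
for which $h:=\ell(y_0,\cdot)$ satisfies $h'(0)\ne0$ and $h''(0)>0$. The main
example is the logistic loss $\ell(y,s)=\log(1+\exp(-ys))$.

The size of $\lambda$ is meaningful only relative to the scale of the data. We
fix the scale by requiring that the data matrix $X\in\RR^{n\times d}$ satisfies
$\|X\|^2\le n$. Then $F$ is $\lambda$-strongly convex and $(1+\lambda)$-smooth,
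$\|\ws\|\le1/\lambda$, and
\begin{align}\label{eq:basic}
\lambda\|\bm w-\ws\|\le\|\nabla F(\bm w)\|\le(1+\lambda)\|\bm w-\ws\|
\quad\text{for all }\bm w.
\end{align}

\paragraph{Two-party setting}
As in \cite{takada}, the data is vertically partitioned: $X=[X_A~X_B]$, where
party A holds the $d_A$ columns $X_A$, and party B holds the $d_B$ columns $X_B$
and the labels. We let both parties know $\lambda$, the approximate solution
$\wh$, and a unit vector $\bm\eta$ specifying the score $\bm\eta^\top\ws$ of
interest. Making these public only strengthens a lower bound.

\paragraph{Approximation guarantee}
A protocol provides a \emph{$(\Gamma,\varepsilon)$-guarantee} if, for every
training set, a designated party obtains numbers $LB$ and $UB$ such that
\begin{align*}
LB\le\bm\eta^\top\ws\le UB,\qquad UB-LB\le\Gamma\|\wh-\ws\|+\varepsilon.
\end{align*}
The SAG method uses convex surrogate losses $\phi\le\ell\le\psi$ with empirical
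means $\Phi$ and $\Psi$. Its interval has length
\begin{align*}
2\sqrt{\tfrac14\|\wh+\nabla\Phi(\wh)/\lambda\|^2+(\Psi(\wh)-\Phi(\wh))/\lambda}.
\end{align*}
If $|\phi'-\ell'|\le\epsilon_1$ and $\psi-\phi\le\epsilon_2$, then by
\eqref{eq:basic} this is a guarantee with
\begin{align}\label{eq:sag}
\Gamma=1+1/\lambda,\qquad \varepsilon=\epsilon_1/\lambda+2\sqrt{\epsilon_2/\lambda}.
\end{align}
Using more linear pieces in the surrogates reduces $\varepsilon$ but leaves
$\Gamma$ unchanged.

\subsection{Communication protocols}
We use the standard two-party model \cite{kn}. The parties have unlimited
computing power and may interact for any number of rounds. The cost is the
worst-case number of bits sent. The only property of deterministic protocols that
we need is the \emph{rectangle property}: the inputs consistent with a given
prefix of the transcript form a product set $\cA\times\cB$. A randomized protocol
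that meets its specification for every outcome of its coins becomes deterministic
when the coins are fixed. Hence random keys, masks and input-independent
preprocessing do not help against our lower bound.

\subsection{Related works}
The SAG ball belongs to the family of safe regions used in screening
\cite{fercoq,ndiaye}. Tran {\it et al.} \cite{ryu} gave a framework that contains
or improves many of the known safe balls. These works construct and compare
particular regions. Our bound covers every region that can be computed with a
given amount of communication.

Bit lower bounds for convex optimization go back to Tsitsiklis and Luo \cite{tl},
who proved that $\Omega(d\log(1/\epsilon))$ bits are needed to find an
$\epsilon$-minimizer. Alistarh and Korhonen \cite{ak} extended this to many
parties, and pointed out that their technique gains nothing from a large
condition number. For least squares with the instances divided among the parties,
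Vempala {\it et al.} \cite{vww} and Ghadiri {\it et al.} \cite{ghadiri} obtained
bounds in terms of $d$, the word length and the number of parties. None of these
lower bounds grows with $n$.

A square-root dependence on the condition number is known in more restricted
models. Arjevani and Shamir \cite{as} proved it for the number of rounds of
algorithms whose iterates obey a span condition. The closest work is that of Chen
{\it et al.} \cite{clz}, who did the same for vertically partitioned data. Sharp
bounds are also known when a matrix is accessed only through matrix-vector
products \cite{dem,shamir}. Our result removes all restrictions on the messages,
counts bits, and concerns the easier task of checking a given solution. We are
not aware of an earlier bound superlinear in $n$ for this task with a condition
number polynomial in $d$.

Several of our ingredients are borrowed. The chain is the classical hard instance
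for first-order methods \cite{nesterov}. Delaying the choice of each link follows
the resisting oracle of Woodworth and Srebro \cite{ws} for deterministic
finite-sum methods. Following a protocol while tracking the density of a set of
inputs is the approach of Raz and McKenzie \cite{rm}. Our use of a small random
perturbation together with an entropy budget is in the spirit of the pinning
lemma \cite{montanari}. The upper bounds combine known tools: extra
regularization \cite{small}, inexact acceleration \cite{slb}, and sampling of
instances, which was used for vertically partitioned data in \cite{huang}.

\section{Limits of Non-Probabilistic Approximation Guarantees}\label{sec:main}
The idea of the lower bound is that a tight guarantee must separate training sets
on which $\wh$ is accurate from training sets on which one coefficient of $\wh$
is badly wrong. The following theorem states that this decision alone is
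expensive, already for $\wh=\bm0$.

\begin{theo}\label{th:main}
There are constants $c,C>0$, depending only on the loss, with the following
property. Let $C\lambda\le\delta<1$, $d_A,d_B\ge C\lambda^{-7}$ and
$n\ge C\lambda^{-14}$. Then every deterministic protocol that lets one party
distinguish
\begin{align*}
\|\ws\|\le\delta\qquad\text{from}\qquad w_d^*\ge1
\end{align*}
has cost at least $cn\sqrt{\delta/\lambda}$.
\end{theo}
\noindent
The hard instances are described in \S\ref{sec:hard}, and the proof is given in
Appendix.

From Theorem~\ref{th:main} we obtain the trade-off between effectivity and
communication.

\begin{coro}\label{co:main}
Let $1\le\Gamma\le c/\lambda$, and let $d_A,d_B,n$ be as in
Theorem~\ref{th:main}. Then every deterministic protocol providing a
$(\Gamma,1/2)$-guarantee has cost at least $cn/\sqrt{\lambda\Gamma}$. This holds
even if the protocol only has to work for $\wh=\bm0$ and $\bm\eta=\bm e_d$.
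\end{coro}
\noindent
The proof is given in Appendix.

The next theorem states that the whole trade-off is attained up to logarithmic
factors. For $\varepsilon\in(0,1]$, let
\begin{align*}
b:=\log\Bigl(2+\frac{1+\|\wh\|}{\lambda\varepsilon}\Bigr).
\end{align*}

\begin{theo}\label{th:upper}
For all $n,d_A,d_B$ and $1\le\Gamma\le1/\lambda$, there is a deterministic
protocol that provides a $(\Gamma,\varepsilon)$-guarantee at cost
$O(nb^2/\sqrt{\lambda\Gamma})$.
\end{theo}
\noindent
The proof is given in Appendix.

These results locate the SAG method on the trade-off. If privacy is set aside,
its interval with exact losses is determined by $\nabla F(\wh)$, and can be
computed to accuracy $\varepsilon$ with $O(nb)$ bits. By Corollary~\ref{co:main},
every deterministic method with this budget has effectivity
$\Omega(1/(\lambda b^2))$, provided that $\lambda b^2$ is small. So the factor in
\eqref{eq:sag} can be improved by at most $O(b^2)$, whatever surrogate losses or
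shapes of regions are used. Theorem~\ref{th:main} with $\delta=1/2$ also shows
that computing a single coefficient within $1/5$ takes $\Omega(n/\sqrt\lambda)$
bits deterministically.

Finally, the following theorem states that the lower bound disappears as soon as
either requirement on the interval becomes probabilistic.

\begin{theo}\label{th:random}
There is a randomized protocol of cost
$\mathrm{poly}(d,1/\lambda,1/\varepsilon)\log(2n)$ whose interval has length at
most $\varepsilon$ and contains $\bm\eta^\top\ws$ with probability at least
$0.99$. With $O(nb)$ additional bits, one obtains an interval that always
contains $\bm\eta^\top\ws$ and has length at most $\varepsilon$ with probability
at least $0.99$.
\end{theo}
\noindent
The proof is given in Appendix.

We note that Theorem~\ref{th:random} also rules out the simplest proofs of
Theorem~\ref{th:main}. For $\delta\le1/2$ and large $n$, it shows that each of the
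two cases is covered by $2^{O(n\log(1/\lambda))}$ rectangles that avoid the other
case. Hence a fooling set, or a bound on the size of such rectangles, cannot give
more than $O(n\log(1/\lambda))$ bits. Our proof follows the protocol step by step
instead.

\section{Hard instances with hidden chains}\label{sec:hard}
In this section, we construct the instances behind Theorem~\ref{th:main}. In
\S\ref{sec:chain}, we state a lower bound for a problem about the difference of
two matrices. In \S\ref{sec:embed}, we embed this problem in ERM.

\subsection{Hiding a chain in the difference of two matrices}\label{sec:chain}
Let $\cM$ be the set of $N\times k$ matrices with entries in $\{0,\pm1,\pm2\}$
and operator norm at most $3\sqrt N$. A \emph{link} is a vector in
$\{0,\pm2\}^N$ with at least $N/25$ nonzero entries, so its norm is at least
$\frac25\sqrt N$. Let $j_0=1,j_1,\ldots,j_T$ be distinct elements of $[k]$, and
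let $\bm f_1,\ldots,\bm f_{T+1}$ be pairwise orthogonal links. We call
\begin{align*}
\sum_{t\in[T]}\bm f_t(\bm e_{j_{t-1}}-\bm e_{j_t})^\top
\qquad\text{and}\qquad
\sum_{t\in[T]}\bm f_t(\bm e_{j_{t-1}}-\bm e_{j_t})^\top+\bm f_{T+1}\bm e_{j_T}^\top
\end{align*}
an \emph{open chain} and a \emph{closed chain} of length $T$, respectively. An
open chain annihilates the indicator vector of $\cC:=\{j_0,\ldots,j_T\}$. A
closed chain annihilates no nonzero vector supported on $\cC$.

Suppose that party A has $A\in\cM$, party B has $B\in\cM$, and $A-B$ is close to
a chain. The parties can discover the links one after another by exchanging one
column for each link. The following theorem states that no deterministic protocol
is substantially cheaper.

\begin{theo}\label{th:chain}
Let $T\ge1$ be an integer, $0<\xi\le1/T$, $k\ge10^7T\xi^{-6}$ and $N\ge k^2$. For
every deterministic protocol on $\cM\times\cM$ of cost at most
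$T\lfloor N/20\rfloor$, there are two inputs $(A,B)$ and $(A',B')$ with the same
transcript, an open chain $P$ and a closed chain $P'$ of length $T$ such that
\begin{align*}
\|A-B-P\|\le2T\xi\sqrt N,\qquad\|A'-B'-P'\|\le2T\xi\sqrt N.
\end{align*}
\end{theo}
\noindent
The proof is given in Appendix.

The adversary in the proof keeps $A-B$ close to an open chain, while the common
part of $A$ and $B$ ranges over a large set. After $N/20$ further bits, the last
column of the chain still has many possible values. The adversary gives two
different values to the two parties, and cancels the difference in a new column.

The difficulty is to do this repeatedly. The new column may be determined by the
other columns, for instance if the parties have exchanged checksums. Moreover,
intersecting the sets that belong to the two values could square the density at
each step. We resolve both problems by adding a little independent noise to some
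columns. The noise has small operator norm, but it removes a fixed fraction of
the missing entropy of each column that it touches. Some column must therefore
become almost uniform given all the others, and the chain is continued there.

\subsection{From chains to training sets}\label{sec:embed}
Let $N:=\lfloor n/5\rfloor\ge2(k+1)$. By Kashin's theorem \cite{kashin}, $\RR^N$
has a subspace of dimension $\lfloor N/2\rfloor$ on which
$\|\bm a\|_1\ge c_0\sqrt N\|\bm a\|$, where $c_0>0$ is an absolute constant. Hence
we can fix a public matrix $U\in\RR^{N\times(k+1)}$ such that
\begin{align}\label{eq:kashin}
\|U\bm a\|=\sqrt N\|\bm a\|,\qquad\|U\bm a\|_1\ge c_0N\|\bm a\|
\qquad\text{for all }\bm a\in\RR^{k+1}.
\end{align}
We write $\bm w=(\bm p,\bm q,s)\in\RR^k\times\RR^k\times\RR$. The features of
$\bm p$ belong to party A, and those of $\bm q$ and $s$ belong to party B. For
$A,B\in\cM$, define the linear maps
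\begin{align*}
D\bm w:=\bigl(\bm p-\bm q,\;p_1-s/\sqrt T\bigr)\in\RR^{k+1},\qquad
\bm m(\bm w):=\tfrac14\bigl(A\bm p-B\bm q,\;UD\bm w\bigr)\in\RR^{2N}.
\end{align*}
We specify an instance $\bm x$ by its score $\bm x^\top\bm w$. The training set
$X(A,B)$ consists of
\begin{itemize}
\item two instances with the scores $m_i(\bm w)$ and $-m_i(\bm w)$, for each
$i\in[2N]$, and
\item $n-4N$ instances with the score $\theta s$, where
$\theta:=-12\lambda/(\nu h'(0))$ and $\nu:=(n-4N)/n\ge1/5$.
\end{itemize}
All labels are $y_0$. (For the logistic loss, replacing $(\bm x,y)$ by
$(-\bm x,-y)$ does not change $F$, so the labels can be balanced if desired.)
Party A can form its columns from $A$ alone, and party B from $B$ alone.

The following theorem states that the type of the chain decides the solution.

\begin{theo}\label{th:embed}
There are constants $\lambda_0>0$ and $C_1\ge1$, depending only on the loss, such
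that the following holds whenever $\lambda\le\lambda_0$ and $\lambda T^2\le1$.
For all $A,B\in\cM$, we have $\|X(A,B)\|^2\le n$. If moreover
$\|A-B-P\|\le2T\lambda\sqrt N$ for a chain $P$ of length $T$, then the solution
$\ws=(\bm p^*,\bm q^*,s^*)$ satisfies
\begin{align*}
s^*\ge1\quad\text{if $P$ is open},\qquad
\|\ws\|\le C_1\lambda T^2\quad\text{if $P$ is closed}.
\end{align*}
\end{theo}
\noindent
The proof is given in Appendix.

\section{Conclusions}
We determined, up to logarithmic factors, the communication needed for a
non-probabilistic approximation guarantee on vertically partitioned data.
Effectivity $\Gamma$ costs $n/\sqrt{\lambda\Gamma}$ bits, and the SAG ball lies at
the cheap end of this trade-off. A much shorter interval at a similar cost is
possible only if its length or its correctness is allowed to depend on chance.

The lower bound is a worst-case statement for smooth losses. It does not cover
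the Poisson and exponential losses of \cite{takada}, whose second derivatives are
unbounded. We have not optimized the exponents $7$ and $14$. Some condition on
$d$ is necessary, because a party can always send all of its data. It remains
open whether $d$ of order $1/\sqrt{\lambda\Gamma}$ suffices, and whether the
factor $b^2$ can be removed.

\section*{Appendix}

\subsection*{Proofs of Theorem \ref{th:main} and Corollary \ref{co:main}
(the lower bound)}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put
\begin{align*}
T:=\bigl\lfloor\sqrt{\delta/(C_1\lambda)}\bigr\rfloor,\qquad \xi:=\lambda,\qquad
k:=\lceil10^7\lambda^{-7}\rceil,\qquad N:=\lfloor n/5\rfloor.
\end{align*}
If $C$ is large enough, then $T\ge1$, $\lambda\le\lambda_0$, $N\ge k^2$ and
$d_A,d_B\ge k+1$. Also $\lambda T^2\le1$. So the hypotheses of
Theorems~\ref{th:chain} and~\ref{th:embed} hold.

Given $(A,B)\in\cM\times\cM$, the parties form $X(A,B)$ and pad it with zero
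features, keeping $s$ as the last coordinate. The padded coordinates of $\ws$ are
zero. They run the given protocol, and the party that learns the answer announces
it with one more bit.

Suppose that the given protocol has cost less than $T\lfloor N/20\rfloor$. Then
Theorem~\ref{th:chain} yields two inputs with the same transcript, and hence the
same answer. By Theorem~\ref{th:embed}, one has $w_d^*\ge1$ and the other has
$\|\ws\|\le C_1\lambda T^2\le\delta$. This is a contradiction. The cost is
therefore at least $T\lfloor N/20\rfloor\ge cn\sqrt{\delta/\lambda}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:main}]
Let $\delta:=1/(5\Gamma)$. If $w_d^*\ge1$, then $UB\ge1$. If $\|\ws\|\le\delta$,
then $UB\le w_d^*+(UB-LB)\le\delta+\Gamma\delta+1/2\le0.9$. Thus the protocol
distinguishes the two cases of Theorem~\ref{th:main}.
\end{proof}

\subsection*{Proof of Theorem \ref{th:chain} (the adversary for hidden chains)}
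Throughout this proof, let
\begin{align*}
Q:=\{\pm1\}^N,\qquad N_0:=\lfloor N/20\rfloor,\qquad
\rho:=(\xi/22)^2,\qquad\tau:=(\xi/8)^4.
\end{align*}
The hypotheses give $N\ge10^{14}$, $T\le\sqrt N$, $\tau N\ge2$, $20\tau<0.005$,
$\rho k\ge1$ and
\begin{align}\label{eq:manycolumns}
4T/(\rho\tau)<8\cdot10^6\,T\xi^{-6}<k-T.
\end{align}

We first collect three tools. The first is the standard consequence of the
bounded differences inequality \cite{mcdiarmid} for the distance to a set.

\begin{prop}\label{pr:blow}
If $Z\subset Q$ has density at least $\alpha$, then at least $3/4$ of the points
of $Q$ are within Hamming distance
$\sqrt{N/2}\,(\sqrt{\ln(1/\alpha)}+\sqrt{\ln4})$ of $Z$.
\end{prop}

For a random $Y\in\{\pm1\}^m$ and a discrete random variable $V$, define the
\emph{deficiency} $\df(Y\mid V):=m-H(Y\mid V)$. It is nonnegative and obeys the
chain rule. We write $\pp(\cdot\mid\cdot)$ for conditional probability mass
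functions. To \emph{blur} $Y$ means to replace each of its signs, independently
with probability $\rho$, by a new uniformly random sign. The following two facts
are standard.

\begin{lemm}\label{le:entropy}
{\rm(a)} If $\tilde Y$ is obtained by blurring $Y$, then
$\df(\tilde Y\mid V)\le(1-\rho)\df(Y\mid V)$.

{\rm(b)} If $Y\in Q$ and $\df(Y\mid V)\le\tau N$, then
$\pp(Y\mid V)\le2^{(20\tau-1)N}$ with probability at least $9/10$.
\end{lemm}
\begin{proof}
(a) By data processing and the concavity of entropy,
\begin{align*}
H(\tilde Y_i\mid\tilde Y_{<i},V)\ge H(\tilde Y_i\mid Y_{<i},V)
\ge(1-\rho)H(Y_i\mid Y_{<i},V)+\rho.
\end{align*}
Summing over $i$ gives the claim.

(b) The variable $\iota:=N+\log_2\pp(Y\mid V)$ has mean $\df(Y\mid V)$. Since
$\Pr(\iota<-a)\le2^{-a}$ for $a\ge0$, its negative part has mean less than $2$.
Its positive part thus has mean at most $\tau N+2\le2\tau N$. Markov's inequality
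gives $\Pr(\iota>20\tau N)\le1/10$.
\end{proof}

\begin{lemm}\label{le:pair}
Let $\bm f_1,\ldots,\bm f_t$ be links, where $t\le T$. Every $S\subset Q$ with
$|S|\ge2^{0.3N}$ contains $\bm u,\bm u'$ such that $\bm u-\bm u'$ is a link
orthogonal to $\bm f_1,\ldots,\bm f_t$.
\end{lemm}
\begin{proof}
The tuple $(\bm u^\top\bm f_i)_{i\in[t]}$ takes at most
$(2N+1)^T\le2^{0.04N}$ values. So it is constant on a subset of $S$ of size at
least $2^{0.26N}$. A Hamming ball of radius $N/25$ has fewer than $2^{0.25N}$
points, because the binary entropy of $1/25$ is less than $0.25$. Hence two
points of the subset differ in more than $N/25$ coordinates.
\end{proof}

\paragraph{The invariant}
We pad the protocol so that it always sends exactly $TN_0$ bits. A \emph{state}
at time $t\in\{0,\ldots,T\}$ consists of
\begin{itemize}
\item the rectangle $\cA\times\cB\subset\cM\times\cM$ of a transcript prefix of
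length $tN_0$,
\item distinct indices $j_0=1,j_1,\ldots,j_t$, whose complement in $[k]$ is
denoted by $J$,
\item pairwise orthogonal links $\bm f_1,\ldots,\bm f_t$, and
\item matrices $A_0,B_0\in\RR^{N\times k}$ whose columns in $J$ are zero, with
$A_0-B_0=\sum_{i\in[t]}\bm f_i(\bm e_{j_{i-1}}-\bm e_{j_i})^\top$.
\end{itemize}
For $\bm u\in Q$ and $W=(\bm v_j,\bm z_j)_{j\in J}\in(Q\times Q)^J$, let
\begin{align*}
L(\bm u,W):=\bm u\bm e_{j_t}^\top+\sum_{j\in J}(\bm v_j+\bm z_j)\bm e_j^\top.
\end{align*}
We call $(\bm v_j,\bm z_j)$ the $j$-th \emph{block} of $W$. When column $j$ joins
the chain, $\bm v_j$ will cancel the new link and $\bm z_j$ will take over the
role of $\bm u$.

We say that $(\bm u,W)$ is \emph{$a$-admissible} if, in operator norm,
$A_0+L(\bm u,W)$ is within $a\sqrt N$ of an element of $\cA$, and
$B_0+L(\bm u,W)$ is within $a\sqrt N$ of an element of $\cB$. The state is
\emph{alive} if there is a set $\cW\subset(Q\times Q)^J$ of density at least
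$2^{-4tN-1}$ such that, for every $W\in\cW$, the pair $(\bm u,W)$ is
$t\xi$-admissible for at least half of all $\bm u\in Q$.

\begin{lemm}\label{le:start}
There is an alive state at time $0$.
\end{lemm}
\begin{proof}
Take $\cA=\cB=\cM$ and $A_0=B_0=0$. For uniformly random $(\bm u,W)$, the matrix
$L=L(\bm u,W)$ has independent centered entries. The matrix $\EE L^\top L$ is
diagonal with entries at most $2N$, and each entry of $L^\top L$ has variance at
most $4N$. Thus $\EE\|L^\top L-\EE L^\top L\|_F^2\le4k^2N\le4N^2$, and Markov's
inequality gives $\Pr(\|L\|^2>9N)\le4/49<1/4$. So for at least half of all $W$,
at least half of all $\bm u$ give $L\in\cM$.
\end{proof}

\begin{lemm}\label{le:step}
If there is an alive state at time $t<T$, then there is one at time $t+1$.
\end{lemm}
\begin{proof}
\emph{Step 1: follow the protocol.}
The next $N_0$ bits divide $\cA\times\cB$ into at most $2^{N_0}$ rectangles. An
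admissible pair has a witness $(A,B)\in\cA\times\cB$, and it remains admissible
for the rectangle containing this witness. Hence every $W\in\cW$ has a rectangle
for which its $t\xi$-admissible vectors $\bm u$ have density at least
$2^{-N_0-1}$. One rectangle serves a set $\cW_1\subset\cW$ of density at least
$2^{-\Delta}$, where $\Delta:=4tN+1+N_0$. From now on, $\cA\times\cB$ and
admissibility refer to this rectangle.

Draw $W$ uniformly from $\cW_1$. Then draw $\bm u$ uniformly among the vectors
for which $(\bm u,W)$ is $t\xi$-admissible. We have
\begin{align}\label{eq:deficiency}
\pp(\bm u\mid W)\le2^{N_0+1-N},\qquad\df(\bm u,W)\le\Delta+N_0+1\le4TN.
\end{align}

\emph{Step 2: find an almost uniform block.}
Go through $j\in J$ in increasing order. If, in the current distribution, block
$j$ has deficiency at most $\tau N$ given $\bm u$ and all other blocks, then
stop. Otherwise blur block $j$ and continue. These decisions depend only on the
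distribution, not on the sampled values.

By Lemma~\ref{le:entropy}(a) and the chain rule, each blurring lowers the joint
deficiency of $\bm u$ and all blocks by more than $\rho\tau N$. By
\eqref{eq:manycolumns} and \eqref{eq:deficiency}, this happens fewer than
$k-T\le|J|$ times. So the procedure stops at some $j\in J$.

Let $\tilde W$ be the resulting random tuple. Write $(\bm v,\bm z)$ for its
$j$-th block and $W'$ for its other blocks. By the chain rule,
\begin{align}\label{eq:fresh}
\df(\bm v\mid\bm u,W')\le\tau N,\qquad\df(\bm z\mid\bm u,\bm v,W')\le\tau N.
\end{align}
The tuple $W'$ is generated from $W$ with independent randomness, so
$\pp(\bm u\mid W')$ is an average of values $\pp(\bm u\mid W)$. Blurring and
dropping a block both map uniform distributions to uniform distributions.
Therefore
\begin{align}\label{eq:flat}
\pp(\bm u\mid W')\le2^{N_0+1-N},\qquad\pp(W')\le2^{\Delta}\cdot2^{-2N(|J|-1)}.
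\end{align}

\emph{Step 3: bound the effect of blurring.}
Condition on $(\bm u,W)$, and let $R:=L(\bm u,\tilde W)-L(\bm u,W)$. On the
blurred columns, $\EE R$ equals $-\rho(A_0+L(\bm u,W))$, and its other columns
are zero. By admissibility, $\|\EE R\|\le\rho(3+t\xi)\sqrt N\le4\rho\sqrt N$.

The entries of $R_0:=R-\EE R$ are independent, have variance at most $4\rho$, and
are at most $4$ in absolute value. So $\EE R_0^\top R_0$ is diagonal with entries
at most $4\rho N$, and
\begin{align*}
\EE\|R_0^\top R_0-\EE R_0^\top R_0\|_F^2\le N(16\rho^2k^2+64\rho k)\le80\rho^2N^2.
\end{align*}
With probability at least $19/20$, this Frobenius norm is at most $40\rho N$. In
that case
\begin{align*}
\|R\|\le4\rho\sqrt N+\sqrt{44\rho N}\le11\sqrt{\rho N}=\xi\sqrt N/2.
\end{align*}

Let $\cG$ be the set of values $(\bm u,\bm v,\bm z,W')$ of positive probability
for which $(\bm u,\tilde W)$ is $(t+\frac12)\xi$-admissible and
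\begin{align}\label{eq:good}
\pp(\bm v\mid\bm u,W')\le2^{(20\tau-1)N},\qquad
\pp(\bm z\mid\bm u,\bm v,W')\le2^{(20\tau-1)N}.
\end{align}
By the bound on $R$, \eqref{eq:fresh} and Lemma~\ref{le:entropy}(b),
$\Pr(\cG)\ge1-\frac1{20}-\frac2{10}=\frac34$.

\emph{Step 4: free the vector $\bm z$.}
Call a value $(\bm u,\bm v,W')$ \emph{rich} if
$\Pr(\cG\mid\bm u,\bm v,W')\ge1/2$. By Markov's inequality, the rich values have
total probability at least $1/2$.

For a rich value, \eqref{eq:good} shows that the vectors $\bm z$ completing it to
an element of $\cG$ have density at least $2^{-20\tau N-1}$. By
Proposition~\ref{pr:blow} and $\tau N\ge2$, at least $3/4$ of $Q$ is within
Hamming distance $4\sqrt\tau N$ of these vectors. Changing that many signs of
$\bm z$ changes $L$ by at most $4\tau^{1/4}\sqrt N=\xi\sqrt N/2$ in operator
norm. We conclude that
\begin{align}\label{eq:rich}
\begin{gathered}
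\text{if $(\bm u,\bm v,W')$ is rich, then $(\bm u,(\bm v,\bm z,W'))$ is}\\
\text{$(t+1)\xi$-admissible for at least $3/4$ of all $\bm z\in Q$.}
\end{gathered}
\end{align}

\emph{Step 5: add a link.}
Let $\cW_2$ be the set of values $W'$ with $\Pr(\text{rich}\mid W')\ge1/4$. It has
probability at least $1/3$. By \eqref{eq:flat}, its density is at least
$2^{-\Delta-2}$.

Fix $W'\in\cW_2$. By \eqref{eq:flat} and \eqref{eq:good}, each rich value has
$\pp(\bm u,\bm v\mid W')\le2^{N_0+1+20\tau N-2N}$. So the number of pairs
$(\bm u,\bm v)$ that are rich together with $W'$ is at least
\begin{align*}
2^{2N-N_0-20\tau N-3}\ge2^{1.9N}.
\end{align*}
The sum $\bm u+\bm v$ takes at most $3^N\le2^{1.6N}$ values. Hence at least
$2^{0.3N}$ of these pairs have the same sum, and their first components are
distinct. By Lemma~\ref{le:pair}, two of them, $(\bm u,\bm v)$ and
$(\bm u',\bm v')$, are such that
\begin{align*}
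\bm f_{t+1}:=\bm u-\bm u'=\bm v'-\bm v
\end{align*}
is a link orthogonal to $\bm f_1,\ldots,\bm f_t$.

There are at most $2^{3N}$ possible quadruples $(\bm u,\bm v,\bm u',\bm v')$. So
one quadruple works for all $W'$ in a set $\cW'\subset\cW_2$ of density at least
$2^{-\Delta-2-3N}\ge2^{-4(t+1)N-1}$. Fix this quadruple, and put
\begin{align*}
j_{t+1}:=j,\qquad
A_0':=A_0+\bm u\bm e_{j_t}^\top+\bm v\bm e_j^\top,\qquad
B_0':=B_0+\bm u'\bm e_{j_t}^\top+\bm v'\bm e_j^\top.
\end{align*}
Then $A_0'-B_0'=A_0-B_0+\bm f_{t+1}(\bm e_{j_t}-\bm e_{j_{t+1}})^\top$, so we have
a state at time $t+1$. Its map $L'$ satisfies
\begin{align*}
A_0'+L'(\bm z,W')=A_0+L(\bm u,(\bm v,\bm z,W')),\qquad
B_0'+L'(\bm z,W')=B_0+L(\bm u',(\bm v',\bm z,W')).
\end{align*}
Let $W'\in\cW'$, and apply \eqref{eq:rich} to both rich values. For at least half
of all $\bm z$, the first matrix is within $(t+1)\xi\sqrt N$ of $\cA$ and the
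second is within $(t+1)\xi\sqrt N$ of $\cB$. Thus the new state is alive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:chain}]
By Lemmas~\ref{le:start} and~\ref{le:step}, there is an alive state at time $T$.
All inputs in its rectangle $\cA\times\cB$ have the same transcript. Fix
$W\in\cW$. At least $2^{N-1}$ vectors $\bm u$ are $T\xi$-admissible with $W$. By
Lemma~\ref{le:pair}, two of them differ by a link $\bm f_{T+1}=\bm u'-\bm u$
orthogonal to $\bm f_1,\ldots,\bm f_T$.

Choose $A,A'\in\cA$ and $B=B'\in\cB$ within $T\xi\sqrt N$ of $A_0+L(\bm u,W)$,
$A_0+L(\bm u',W)$ and $B_0+L(\bm u,W)$, respectively. The claim holds with
$P:=A_0-B_0$ and $P':=P+\bm f_{T+1}\bm e_{j_T}^\top$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:embed} (solutions for open and closed chains)}

\begin{proof}
Since $|\theta|\le60\lambda/|h'(0)|$, we can choose $\lambda_0\le1/2$ so that
$\theta^2\le\lambda/2$. We have $\|A\bm p-B\bm q\|^2\le18N\|\bm w\|^2$ and
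$\|D\bm w\|^2\le4\|\bm w\|^2$. Hence
\begin{align*}
\|X(A,B)\bm w\|^2=2\|\bm m(\bm w)\|^2+\nu n\theta^2s^2
\le\bigl(\tfrac{22}{8}N+n\theta^2\bigr)\|\bm w\|^2\le n\|\bm w\|^2.
\end{align*}

Let $h_0(x):=(h(x)+h(-x))/2-h(0)$. This function is even, convex and $1$-smooth,
with minimum $h_0(0)=0$. Since $h_0''(0)>0$, it dominates a positive multiple of
the Huber function. Thus, for a constant $c_h>0$,
\begin{align}\label{eq:h0}
c_h\max_{|a|\le1}\bigl(ax-a^2/2\bigr)\le h_0(x)\le x^2/2,\qquad h_0'(x)^2\le2h_0(x).
\end{align}
The objective function is given by
\begin{align*}
F(\bm w)-F(\bm0)=\cE(\bm w)+\nu\bigl(h(\theta s)-h(0)\bigr),\qquad
\cE(\bm w):=\frac\lambda2\|\bm w\|^2+\frac2n\sum_{i\in[2N]}h_0(m_i(\bm w)).
\end{align*}
By the choice of $\theta$ and by $0\le h''\le1$,
\begin{align}\label{eq:sandwich}
\cE(\bm w)-12\lambda s\le F(\bm w)-F(\bm0)\le\cE(\bm w)-12\lambda s+\lambda s^2/4.
\end{align}
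Let $E:=A-B-P$, so that $\|E\|\le2T\lambda\sqrt N$.

\emph{Open chain.}
Let $\bm p^\circ$ be the indicator vector of $\cC$ divided by $\sqrt T$, and let
$\bm w^\circ:=(\bm p^\circ,\bm p^\circ,1)$. Then $\|\bm p^\circ\|^2\le2$,
$\|\bm w^\circ\|^2\le5$, $P\bm p^\circ=\bm0$ and $D\bm w^\circ=\bm0$. Therefore
\begin{align*}
\|\bm m(\bm w^\circ)\|^2=\|E\bm p^\circ\|^2/16\le T^2\lambda^2N/2\le\lambda n/10,
\end{align*}
and $\cE(2\bm w^\circ)\le10.4\lambda$. By \eqref{eq:sandwich},
\begin{align*}
-12\lambda s^*\le F(\ws)-F(\bm0)\le F(2\bm w^\circ)-F(\bm0)
\le(10.4-24+1)\lambda\le-12\lambda.
\end{align*}
Hence $s^*\ge1$.

\emph{Closed chain.}
Write $\ws=(\bm p,\bm q,s)$, $\bm m:=\bm m(\ws)$ and $\cE:=\cE(\ws)$. We may
assume $\cE>0$. Since $F(\ws)\le F(\bm0)$, \eqref{eq:sandwich} gives
\begin{align}\label{eq:energy}
\cE\le12\lambda s.
\end{align}
It follows that $\|\ws\|\le24$ and $\cE\le288\lambda$. As $T\le\lambda^{-1/2}$, we
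have $8\sqrt{T\cE}\le1$ if $\lambda_0$ is small enough.

Let $\bm\chi\in\RR^{2N}$ satisfy $\|\bm\chi\|^2\le N$ and
$\|\bm\chi\|_\infty\le8\sqrt T$. We use \eqref{eq:h0} with $x=m_i$ and
$a=\sqrt\cE\chi_i$, and sum over $i$. This gives
$\sqrt\cE\,\bm\chi^\top\bm m-\cE N/2\le n\cE/(2c_h)$. Since $n\le6N$, we obtain
\begin{align}\label{eq:test}
\bm\chi^\top\bm m\le CN\sqrt\cE.
\end{align}

We apply \eqref{eq:test} twice. First, take
$\bm\chi=(\bm0,\operatorname{sign}(UD\ws))$. By \eqref{eq:kashin},
\begin{align}\label{eq:tie}
\|D\ws\|\le C\sqrt\cE.
\end{align}
Second, let $\bm g:=(p_{j_0}-p_{j_1},\ldots,p_{j_{T-1}}-p_{j_T},p_{j_T})$, so that
$P\bm p=\sum_{t\in[T+1]}g_t\bm f_t$. The links are orthogonal and have entries in
$\{0,\pm2\}$. Hence
\begin{align*}
\|P\bm p\|\ge\tfrac25\sqrt N\|\bm g\|,\qquad
\|P\bm p\|_\infty\le2\sqrt{T+1}\,\|\bm g\|.
\end{align*}
If $\bm g\ne\bm0$, the vector $\bm\chi=(\sqrt NP\bm p/\|P\bm p\|,\bm0)$ thus has
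$\|\bm\chi\|_\infty\le5\sqrt{T+1}\le8\sqrt T$. Since
$A\bm p-B\bm q=P\bm p+E\bm p+B(\bm p-\bm q)$, \eqref{eq:test} yields
\begin{align*}
\tfrac25\|\bm g\|-2T\lambda\|\ws\|-3\|D\ws\|\le C\sqrt\cE.
\end{align*}
Here $T\lambda\|\ws\|\le\sqrt\lambda\|\ws\|\le\sqrt{2\cE}$. Together with
\eqref{eq:tie}, this gives $\|\bm g\|\le C\sqrt\cE$, which is also true if
$\bm g=\bm0$.

Write $\bm p=\bm p_\cC+\bm p'$, where $\bm p_\cC$ is supported on $\cC$ and
$\bm p'$ vanishes on $\cC$. Each $p_{j_t}$ is a sum of entries of $\bm g$, so
$|p_{j_t}|\le\sqrt{T+1}\|\bm g\|$. Consequently,
\begin{align*}
\|\bm p_\cC\|\le CT\sqrt\cE,\qquad
|s|\le\sqrt T\bigl(|p_1|+\|D\ws\|\bigr)\le CT\sqrt\cE.
\end{align*}
Now \eqref{eq:energy} gives $\sqrt\cE\le C\lambda T$. Hence $\|\bm p_\cC\|$, $|s|$
and $\|\bm p-\bm q\|$ are all at most $C\lambda T^2$.

It remains to bound $\bm p'$. Let $\bm w':=(\bm p',\bm p',0)$. Then
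$D\bm w'=\bm0$ and $P\bm p'=\bm0$, so $\bm m(\bm w')=\frac14(E\bm p',\bm0)$. By
$\nabla F(\ws)^\top\bm w'=0$, the Cauchy--Schwarz inequality and \eqref{eq:h0},
\begin{align*}
\lambda(\bm p+\bm q)^\top\bm p'
=-\frac2n\sum_{i\in[2N]}h_0'(m_i)\,m_i(\bm w')
\le\frac2n\sqrt{n\cE}\cdot\frac{T\lambda\sqrt N}{2}\|\bm p'\|
\le T\lambda\sqrt\cE\,\|\bm p'\|.
\end{align*}
The left side is at least $\lambda\|\bm p'\|(2\|\bm p'\|-\|\bm p-\bm q\|)$. Thus
$2\|\bm p'\|\le\|\bm p-\bm q\|+T\sqrt\cE\le C\lambda T^2$. Adding the bounds on
the parts of $\ws$ completes the proof.
\end{proof}

\subsection*{Proofs of Theorems \ref{th:upper} and \ref{th:random} (the protocols)}

\paragraph{Gradient evaluation}
Suppose that the parties hold their own parts $\bm w_A$ and $\bm w_B$ of a vector
$\bm w$, and let $\zeta\in(0,1)$. Party A sends the entries of $X_A\bm w_A$,
rounded to the nearest multiples of $\zeta$. Party B adds $X_B\bm w_B$, applies
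$\ell'$, and returns the $n$ results rounded in the same way. Each returned value
is within $\zeta$ of $\ell'(y_i,\bm x_i^\top\bm w)$. Since $\|X\|^2\le n$, each
party can now form its part of a vector within $\zeta$ of $\nabla F(\bm w)$.

An integer $a$ can be sent with $O(\log(2+|a|))$ bits, and the entries of
$X_A\bm w_A$ have mean square at most $\|\bm w\|^2$. By the concavity of the
logarithm, the cost is $O(n\log(2+(1+\|\bm w\|)/\zeta))$.

We also use the following consequence of Proposition~4 in \cite{slb}.

\begin{prop}\label{pr:agd}
Let $f$ be $\mu$-strongly convex and $\kappa\mu$-smooth, with minimizer
$\bar{\bm w}$. Run the accelerated gradient method from $\bm w_0$ with step size
$1/(\kappa\mu)$ and momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If every gradient
has an error of norm at most $\zeta$, then the iterates satisfy
\begin{align*}
\|\bm w_i-\bar{\bm w}\|\le\sqrt{2\kappa}\,(1-\kappa^{-1/2})^{i/2}
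\|\bm w_0-\bar{\bm w}\|+4\sqrt\kappa\,\zeta/\mu.
\end{align*}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\mu:=\lambda\Gamma/2$, and let $\bar{\bm w}$ minimize
$f(\bm w):=F(\bm w)+\frac\mu2\|\bm w-\wh\|^2$. From $f(\bar{\bm w})\le f(\ws)$ and
$F(\ws)\le F(\bar{\bm w})$, we get $\|\bar{\bm w}-\wh\|\le\|\ws-\wh\|$. Since
$\nabla F(\bar{\bm w})=\mu(\wh-\bar{\bm w})$, \eqref{eq:basic} gives
\begin{align}\label{eq:prox}
\|\bar{\bm w}-\ws\|\le\frac\Gamma2\|\bar{\bm w}-\wh\|.
\end{align}

Put $\epsilon:=\varepsilon/(10\Gamma)$. We apply Proposition~\ref{pr:agd} with
$\bm w_0=\wh$, $\kappa=3/\mu$ and $\zeta=\mu\epsilon/(8\sqrt\kappa)$. Because
$\|\wh-\bar{\bm w}\|\le\|\wh\|+1/\lambda$, the iterate is within $\epsilon$ of
$\bar{\bm w}$ after $O(\sqrt\kappa\,b)$ steps. All query points have norm
$e^{O(b)}$, so each step costs $O(nb)$ bits. The total is
$O(nb^2/\sqrt{\lambda\Gamma})$.

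Party A then sends two numbers rounded to accuracy $\epsilon$: its part of the
score of the last iterate, and the distance of its part of that iterate from
$\wh_A$. Party B thereby obtains a number $a$ within $2\epsilon$ of
$\bm\eta^\top\bar{\bm w}$ and a number $r$ within $2\epsilon$ of
$\|\bar{\bm w}-\wh\|$. It outputs the interval with center $a$ and half-length
$2\epsilon+\frac\Gamma2(r+2\epsilon)$. By \eqref{eq:prox}, this interval contains
$\bm\eta^\top\ws$. Its length is at most
$\Gamma\|\wh-\ws\|+8\Gamma\epsilon\le\Gamma\|\wh-\ws\|+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
Party B sends $S$ independent uniformly random indices. Party A returns its parts
of these instances, each rounded with Euclidean error at most $\zeta$. Party B
computes the minimizer $\bm w'$ of the objective $F_S$ of the rounded sample. By
strong convexity, $\|\bm w'-\ws\|\le\|\nabla F_S(\ws)\|/\lambda$.

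Without rounding, $\nabla F_S(\ws)$ has mean zero and second moment at most
$\|X\|_F^2/(nS)\le d/S$. Rounding changes it by at most
$\zeta(1+\sqrt n/\lambda)$. We take $S=\lceil Cd/(\lambda^4\varepsilon^2)\rceil$
and $\zeta=c\lambda^3\varepsilon/\sqrt n$. By Markov's inequality,
$\|\bm w'-\ws\|\le\lambda\varepsilon/20$ with probability at least $0.99$. The
interval of length $\varepsilon$ centered at $\bm\eta^\top\bm w'$ proves the first
claim.

For the second claim, party B projects $\bm w'$ onto the ball of radius
$1/\lambda$ about the origin, rounds it with error at most
$\lambda\varepsilon/20$, and sends the result $\bm w''$ to party A. With one
gradient evaluation and one more rounded number, which cost $O(nb)$ bits, party B
obtains a number $g$ with
\begin{align*}
\|\nabla F(\bm w'')\|\le g\le\|\nabla F(\bm w'')\|+\lambda\varepsilon/5.
\end{align*}
By \eqref{eq:basic}, the interval with center $\bm\eta^\top\bm w''$ and
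half-length $g/\lambda$ always contains $\bm\eta^\top\ws$. With probability at
least $0.99$, we have $\|\bm w''-\ws\|\le\lambda\varepsilon/10$. In that case
$g\le2\lambda\varepsilon/5$, and the length is less than $\varepsilon$.
\end{proof}

\end{document}
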